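# Spectrum Access with Pre-allocated Ranks and No Feedback: Exact Asymptotic Regret When the Number of Users Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the pre-allocation policy of Anandkumar, Michael and Tang, a secondary user needs neither collision feedback nor the number of users. We determine the best asymptotic regret achievable under these two restrictions. The channels are Bernoulli with distinct availabilities. The users present have ranks $1,\dots,U$ and know only a bound $V\ge U$. We give a policy that exactly attains the lower bound of Anandkumar et al. when $U=V$. For every $U<V$ its regret constant has a closed form, and is the smallest possible among uniformly good policies that are optimal at $V$. If users may sense without transmitting, we also find the whole trade-off between the values of $U$.

Not knowing $U$ has a price. Suppose a uniformly good policy is within a constant factor of the centralized optimum for $V$ users, on an interval of availabilities. Then for each $U<V$ its worst-case ratio is at least $U$ against the centralized optimum, and at least $(1+\sqrt U)/2$ against the bound of Anandkumar et al. Our policy matches both ratios up to a factor that tends to one as the interval shrinks.

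## I. Introduction

Secondary users of a cognitive radio network must learn which channels the primary users leave free, and must avoid one another while they learn. Anandkumar, Michael and Tang [1] proposed a policy $\rho^{\text{PRE}}$ in which the user of rank $j$ aims for the $j$-th best channel, using only its own sensing samples. Its regret is logarithmic. They also gave a logarithmic lower bound, whose constant is

$$L_U:=\sum_{j\le U<i}\frac{\mu_U-\mu_i}{D(\mu_i,\mu_j)}.\tag{1}$$

Here $\mu_1>\dots>\mu_C$ are the channel availabilities and $D$ is the Bernoulli Kullback–Leibler divergence.

The number of users $U$ appears in the lower bound but nowhere in the policy. We ask what the best regret is for users who, as under $\rho^{\text{PRE}}$, receive no feedback and do not know how many others there are.

The difficulty is that a junior user must sample better channels in order to confirm the rank of its own. To do so without wasting a slot, it needs the senior user on such a channel to step aside. The senior user cannot tell whether the junior exists, so it sometimes steps aside for nobody.

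### A. Summary of Results

Throughout, the availabilities are distinct, ranks $1,\dots,U$ are present, and $U\le V\le C$ with $V$ known. Taking $V=C$ means that nothing is known about $U$. All results concern the coefficient of $\log n$ in the regret over $n$ slots.

* **An exact constant.** A single policy $\rho^{\text{CYC}}$ has, for every $\boldsymbol\mu$ and every $U\le V$, the regret constant
$$\max_{\theta\in\{\mu_U,\mu_{U+1}\}}\Bigg[\sum_{j\le U<i}\frac{\theta-\mu_i}{D(\mu_i,\mu_j)}+\sum_{i\le U<j\le V}\frac{\mu_i-\theta}{D(\mu_i,\mu_j)}\Bigg],\tag{2}$$
where $\mu_{C+1}:=0$ (Theorem 1). The second sum is the cost of making room for absent users. At $U=V$, (2) equals $L_V$, so the bound (1) is attained.
* **Optimality.** No uniformly good policy that attains $L_V$ at $U=V$ improves on (2) at any $U$ (Corollary 1). If users may sense without transmitting, Theorems 1 and 2 describe every attainable trade-off between the values of $U$.
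* **The price of not knowing $U$.** Consider policies that are good for two populations $U<V$ and within a constant factor of the centralized optimum at $V$. When the availabilities lie in a narrow interval, the best worst-case ratio at $U$ approaches $U$ against the centralized optimum, and $(1+\sqrt U)/2$ against $L_U$ (Theorem 3).

### B. Related Work

*Multi-armed bandits.* Lai and Robbins [2] found the optimal constant for one user. Anantharam et al. [3] found it for $U$ centrally controlled users:

$$K_U:=\sum_{i>U}\frac{\mu_U-\mu_i}{D(\mu_i,\mu_U)}.$$

Our policy follows a known pattern from structured bandits [4], [5]: estimate the parameters, follow the optimal sampling plan, test, and fall back if the test fails.

*Cognitive medium access.* The bound (1) also appears in Liu and Zhao [6], to whom the journal version [7] of [1] credits it. Gai and Krishnamachari [8] obtained logarithmic regret for ranked users without knowledge of the gaps. Besson and Kaufmann [9] gave the larger lower bound $UK_U$ for users who share the best channels equally.

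When collisions are observed, users can signal through them. Both lower bounds then fail [10], and $K_U$ is attainable [11]. Collisions can also be used to estimate $U$ [7]. Neither device is available here. The survey [12] reviews this history.

Bubeck, Budzinski and Sellke [13] and Liu and Sellke [14] study our feedback model with $U$ known. Liu and Sellke show that, over a finite horizon, regret of order $1/\text{gap}$ cannot hold for all gaps at once. Our results fix $\boldsymbol\mu$ and let $n$ grow, so they do not conflict with theirs.

To our knowledge, no policy without feedback was known to attain (1), even with $U$ known, and the optimal constants for unknown $U$ have not been studied.

## II. System Model & Recap of Bandit Results

### A. System Model

There are $C\ge2$ channels. In each slot, channel $i$ is free with probability $\mu_i$, independently of the past. Let $\Theta$ be the set of vectors in $(0,1)^C$ with distinct entries. In formulas we index channels so that $\mu_1>\dots>\mu_C$, and we set $\mu_{C+1}:=0$. The users do not know this order.

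In each slot a user senses one channel and observes only whether it is free. Users on the same channel may see the same state, as in [1], or independent states, as in [14]. The proofs cover both cases.

A user also chooses whether to *transmit* if the channel is free, or only to *listen*. A transmission on a free channel succeeds if no other user has chosen to transmit there. Listening is not part of the model of [1]. Allowing it only strengthens our lower bounds, and the policy attaining (2) never uses it.

A policy $\rho$ gives a rule for each rank $j\le V$. The rule may use $C$, $V$, the slot number, the user's own observations, and private or shared randomness. It may not use $U$.

No user's observations depend on what the others do. We can therefore run all $V$ rules on one probability space, and obtain the system with $U$ users by ignoring the ranks above $U$.

### B. Problem Formulation

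Let $\ell_U(t)$ be $\sum_{i\le U}\mu_i$ minus the sum of $\mu_i$ over the channels on which exactly one of users $1,\dots,U$ transmits in slot $t$. Then $0\le \ell_U(t)\le U$, and the regret is

$$R_U(n)=R(n;\boldsymbol\mu,U,\rho)=\mathbb E\sum_{t\le n}\ell_U(t).$$

A policy is *good for $U$* if $R_U(n)=o(n^\alpha)$ for all $\alpha>0$ and all $\boldsymbol\mu\in\Theta$. It is *uniformly good* if it is good for every $U\le V$.

Let $T_{i,j}(n)$ be the number of slots up to $n$ in which user $j$ senses channel $i$. For $i\ne j$, put

$$N_{i,j}:=1/D(\mu_i,\mu_j).$$

### C. Recap of Bandit Results

Each user faces an ordinary single-user bandit. Let $Z\in[0,1]$ be determined by the first $n$ slots of user $j$. The change-of-measure inequality of [15] states that, for any $\boldsymbol\mu$ and $\boldsymbol\nu$,

$$\sum_i\mathbb E_{\boldsymbol\mu}[T_{i,j}(n)]\,D(\mu_i,\nu_i)\ \ge\ D(\mathbb E_{\boldsymbol\mu}Z,\mathbb E_{\boldsymbol\nu}Z)\ \ge\ \mathbb E_{\boldsymbol\mu}[Z]\log\frac1{\mathbb E_{\boldsymbol\nu}Z}-\log2.\tag{3}$$

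We also use the inequalities of Hoeffding and Pinsker, and the Chernoff bound

$$\mathbb P[sD(\bar X_s,p)>b]\le2e^{-b}\tag{4}$$

for the mean $\bar X_s$ of $s$ independent Bernoulli$(p)$ samples.

## III. Proposed Algorithm & Lower Bound

### A. The Regret Constant

User $j$ will sense each channel $i\ne j$ about $N_{i,j}\log n$ times. For a better channel $i<j$, let $\lambda_{i,j}\in[0,1]$ be the fraction of these samples that it takes by listening. For the remaining samples, user $i$ makes room. Define

$$f_U(\theta):=\sum_{j\le U<i}(\theta-\mu_i)N_{i,j}+\sum_{i\le U<j\le V}(1-\lambda_{i,j})(\mu_i-\theta)N_{i,j}+\theta\sum_{i<j\le U}\lambda_{i,j}N_{i,j},$$

$$c_U(\boldsymbol\mu,\lambda):=\max\{f_U(\mu_U),\,f_U(\mu_{U+1})\}.$$

In these sums, as in (1) and (2), $i$ ranges over the channels $1,\dots,C$. Expression (2) is $c_U(\boldsymbol\mu,0)$. Since $f_V$ is nondecreasing,

$$c_V(\boldsymbol\mu,\lambda)=L_V+\mu_V\sum_{i<j\le V}\lambda_{i,j}N_{i,j}.\tag{5}$$

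### B. A Schedule under Known Availabilities

We build a weighted directed multigraph on the nodes $1,\dots,C+1$. For $i\le C$, an arc $j\to i$ tells user $j$ to transmit on channel $i$. An arc into $C+1$ tells it to listen. Nodes above $V$ have no user.

For each $j\le V$, the *sampling arcs* are as follows.

* For $j<i\le C$, there is an arc $j\to i$ of weight $N_{i,j}$.
* For $i<j$, there is an arc $j\to i$ of weight $(1-\lambda_{i,j})N_{i,j}$.
* For $i<j$, there is an arc $j\to C+1$, marked "listen to $i$", of weight $\lambda_{i,j}N_{i,j}$.

Let $A_u$ and $B_u$ be the total weights of the sampling arcs that leave and enter $\{1,\dots,u\}$, respectively. Note that $B_u=0$ for $u\ge V$. We add two kinds of *balancing arcs*.

* For $u\le C$, there is an arc $u+1\to u$ of weight $(A_u-B_u)_+$.
* For $u<V$, there is an arc $u\to u+1$ of weight $(B_u-A_u)_+$.

The net flow out of each set $\{1,\dots,u\}$ is now zero. Hence the weights, denoted $M$, form a circulation.

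A simple directed cycle $\gamma$ prescribes one slot of play. Each user on $\gamma$ follows its outgoing arc, and every other user $j$ transmits on channel $j$. No two users transmit on the same channel, so the loss with $U$ users is

$$\ell_U(\gamma)=\sum_{(j\to i)\in\gamma,\ j\le U}(\mu_j-\mu_i).$$

**Lemma 1 (One Schedule for Every $U$).** There are weights $w_\gamma\ge0$, which are Lipschitz functions of $M$, with the following properties.

1. For $j\le V$ and $i\ne j$, the cycles in which user $j$ senses channel $i$ have total weight at least $N_{i,j}$.
2. For every $U\le V$, $\sum_\gamma w_\gamma\ell_U(\gamma)=c_U(\boldsymbol\mu,\lambda)$.

*Proof.* We use the standard decomposition of a circulation, taking the simple cycles in a fixed order. For each cycle $\gamma$ in turn, let $w_\gamma$ be the least remaining weight on its arcs, and subtract $w_\gamma$ along $\gamma$. Only minima and differences are used, so $w_\gamma$ is Lipschitz in $M$.

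What remains at the end is a nonnegative circulation in which every cycle has an arc of weight zero. It is therefore zero. So each arc's weight is the sum of $w_\gamma$ over the cycles containing it, which proves part 1.

For part 2, let $\theta$ be any real number. Flow conservation at the nodes $1,\dots,U$ gives

$$\sum_{j\to i,\ j\le U}M_{j\to i}(\mu_j-\theta)=\sum_{j\to i,\ i\le U}M_{j\to i}(\mu_i-\theta).$$

It follows that

$$\begin{aligned}\sum_\gamma w_\gamma\ell_U(\gamma)&=\sum_{j\to i,\ j\le U}M_{j\to i}(\mu_j-\mu_i)\\&=\sum_{j\to i,\ j\le U<i}M_{j\to i}(\theta-\mu_i)+\sum_{j\to i,\ i\le U<j}M_{j\to i}(\mu_i-\theta)\\&=f_U(\theta)+(A_U-B_U)_+(\mu_U-\theta)+(B_U-A_U)_+(\theta-\mu_{U+1}).\end{aligned}$$

The affine function $f_U$ has slope $A_U-B_U$. Take $\theta=\mu_U$ if this slope is nonnegative, and $\theta=\mu_{U+1}$ otherwise. In both cases the last two terms vanish and $f_U(\theta)=c_U(\boldsymbol\mu,\lambda)$. ∎

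A balancing arc crosses only one cut, so it affects only one value of $U$. This is why one schedule can be optimal for all $U$ together.

### C. $\rho^{\text{CYC}}$: Learning under Cyclic Exchanges

Each user computes the schedule from its own estimates. Because the weights are Lipschitz, the users' versions differ in only a vanishing fraction of the exploration slots.

Fix $\lambda$, either as a constant or as a locally Lipschitz function of the sorted availabilities. Time is divided into epochs $k=1,2,\dots$, each with three stages. The samples from Stages 1 and 2 of all epochs are *recorded*. Let $s_i$ and $\bar X_i$ be the number and the mean of a user's recorded samples of channel $i$. Ties are broken arbitrarily.

**Policy $\rho^{\text{CYC}}(\lambda)$ for user $j$ in epoch $k$.**

1. **Survey** ($C$ slots). Sense each channel once. Rank the channels by $\bar X_i$, and let $\hat{\boldsymbol\mu}$ be the sorted vector of these means. If $\hat{\boldsymbol\mu}\in\Theta$, set
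$$m_\gamma=\min\big\{k^2,\ \lceil2k(1+k^{-1/8})\,w_\gamma(\hat{\boldsymbol\mu})\rceil\big\}.\tag{6}$$
Otherwise set every $m_\gamma$ to $0$.
2. **Exchange** ($k^2$ slots for each cycle $\gamma$, in the fixed order). In the first $m_\gamma$ slots, play the part of user $j$ in $\gamma$, using the estimated ranks. In the remaining slots, transmit on the channel of estimated rank $j$.
3. **Access** ($Ck^3+\lceil e^{k^2}\rceil$ slots). Form the intervals $I_i=\{x:s_iD(\bar X_i,x)\le k^2+k\}$. Let $a$ be the channel with the $j$-th largest $\bar X_i$.
   * If $I_a$ is disjoint from every other $I_i$, the test *passes*. Stay on $a$ for the whole stage.
   * Otherwise sense each channel $k^3$ times. Then stay on the channel that ranks $j$-th in these fresh samples.

The user transmits unless a cycle tells it to listen. For $\lambda=0$ this never happens.

The *ideal schedule* plays $\gamma$ at the start of its block, for the number of slots that (6) gives at the true $\boldsymbol\mu$. In all other slots it has each user $j$ transmit on channel $j$. From now on, constants in $O(\cdot)$ may depend on $\boldsymbol\mu$, $C$ and $\lambda$.

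**Lemma 2 (Departures from the Ideal Schedule).** The expected number of slots of epoch $k$ in which user $j$ departs from the ideal schedule is $O(k^{3/4})$.

*Proof.* See the Appendix. ∎

**Theorem 1 (Regret under $\rho^{\text{CYC}}$).** For every $\boldsymbol\mu\in\Theta$ and every $U\le V$, the policy $\rho^{\text{CYC}}(\lambda)$ satisfies

$$R_U(n)=c_U(\boldsymbol\mu,\lambda)\log n+O\big((\log n)^{15/16}\big).$$

*Proof.* Write $c_U=c_U(\boldsymbol\mu,\lambda)$. By Lemma 1, the ideal schedule loses $2kc_U+O(k^{7/8})$ in epoch $k$. A slot with a departure changes the loss by at most $U$. By Lemma 2, the expected loss of the policy in epoch $k$ is therefore also $2kc_U+O(k^{7/8})$.

Summing, the regret at the end of epoch $k$ is $c_Uk^2+O(k^{15/8})$. If slot $n$ lies in epoch $k$, then $(k-1)^2\le\log n\le k^2+O(1)$. The claim follows because $R_U$ is nondecreasing. ∎

The policy needs no common numbering of the channels. Theorem 1 also holds if the users' slot counters differ by fixed unknown offsets. Indeed, a user's ideal action changes $O(1)$ times per epoch, so an offset adds $O(1)$ departures per epoch.

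### D. Lower Bound on Regret

We do not assume that user $j$ aims for channel $j$. The next lemma shows that good policies have no choice. By convention $\ell_0=0$, and every policy is good for $U=0$.

**Lemma 3 (Necessary Samples).** Let $0\le U<U'\le V$, and let $\rho$ be good for both $U$ and $U'$. For a channel $i\le U$ put $a=U+1$, and for a channel $i>U'$ put $a=U'$. Then

$$\liminf_{n\to\infty}\frac1{\log n}\sum_{U<j\le U'}\mathbb E[T_{i,j}(n)]\ \ge\ \frac1{D(\mu_i,\mu_a)}.$$

In particular, a uniformly good policy has $\liminf_n\mathbb E[T_{i,j}(n)]/\log n\ge N_{i,j}$ for all $j\le V$ and $i\neq j$.

*Proof.* The loss $\ell_U(t)$ takes finitely many values. It is zero only if users $1,\dots,U$ occupy exactly the $U$ best channels. So if $\ell_U(t)=\ell_{U'}(t)=0$, then users $U+1,\dots,U'$ occupy exactly the channels of ranks $U+1,\dots,U'$. Under every parameter in $\Theta$, the expected number of slots in which this fails is $o(n^\alpha)$ for all $\alpha>0$.

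Obtain $\boldsymbol\nu\in\Theta$ from $\boldsymbol\mu$ by moving $\mu_i$ to a value $x$ just on the other side of $\mu_a$, keeping the channel labels. Under $\boldsymbol\nu$, channel $a$ has rank $U$ in the first case and rank $U'+1$ in the second.

For $U<j\le U'$, let $Z_j=T_{a,j}(n)/n$. By the first paragraph, $\sum_j\mathbb E_{\boldsymbol\mu}Z_j\ge1-o(1)$, while $\mathbb E_{\boldsymbol\nu}Z_j\le n^{\alpha-1}$ for large $n$. Summing (3) over these users gives

$$D(\mu_i,x)\sum_{U<j\le U'}\mathbb E_{\boldsymbol\mu}[T_{i,j}(n)]\ge(1-\alpha-o(1))\log n.$$

Let $n\to\infty$, then $\alpha\to0$ and $x\to\mu_a$. For the last assertion, take $U=j-1$ and $U'=j$. ∎

Say that user $j$ *holds* a channel in a slot if it transmits there and no user $j'<j$ does. This notion does not depend on $U$. Write $T_{i,j}=H_{i,j}+Y_{i,j}$, where $H_{i,j}$ counts the slots in which user $j$ holds channel $i$.

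The following bound extends the regret decomposition of [9, Lemmas 3 and 4]. It lets the threshold vary, and it accounts for the users who are absent.

**Lemma 4 (Cost of the Samples).** For every policy, every $U\le V$ and every $\theta\in[\mu_{U+1},\mu_U]$,

$$R_U(n)\ge\sum_{j\le U<i}(\theta-\mu_i)\mathbb E[T_{i,j}]+\sum_{i\le U<j\le V}(\mu_i-\theta)\mathbb E[H_{i,j}]+\theta\sum_{i<j\le U}\mathbb E[Y_{i,j}].\tag{7}$$

*Proof.* Only a holder can succeed, and each channel has at most one holder. Thus $\ell_U(t)$ is at least $\sum_{i\le U}\mu_i$ minus the availabilities of the channels held by users $1,\dots,U$. After adding and subtracting $U\theta$, this quantity is the sum of the following nonnegative terms:

* $\mu_i-\theta$ for each channel $i\le U$ that no user $j\le U$ holds;
* $\theta-\mu_i$ for each user $j\le U$ that holds a channel $i>U$;
* $\theta$ for each user $j\le U$ that holds no channel.

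A user $j\le U$ who senses a channel $i>U$ gives a term of the second or third kind, which is at least $\theta-\mu_i$. A channel $i\le U$ held by a user $j>U$ gives a term of the first kind. A user $j\le U$ who senses a channel $i<j$ without holding it gives a term of the third kind. No term is counted twice. Summing over slots and taking expectations proves (7). ∎

**Theorem 2 (Lower Bound for Uniformly Good Policies).** Let $\rho$ be uniformly good and $\boldsymbol\mu\in\Theta$. Every sequence of horizons tending to infinity has a subsequence along which, for some $\lambda$,

$$\liminf\frac{R_U(n)}{\log n}\ge c_U(\boldsymbol\mu,\lambda)\qquad\text{for all }U\le V.$$

*Proof.* Choose a subsequence along which each ratio $\mathbb E[Y_{i,j}]/\mathbb E[T_{i,j}]$, for $i<j\le V$, converges. Call its limit $\lambda_{i,j}$. By Lemmas 3 and 4, along this subsequence $\liminf R_U(n)/\log n\ge f_U(\theta)$ for every $U\le V$ and every $\theta\in[\mu_{U+1},\mu_U]$. ∎

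Theorems 1 and 2 give the complete trade-off when listening is allowed. At a given $\boldsymbol\mu$, some uniformly good policy has $\limsup R_U(n)/\log n\le b_U$ for all $U\le V$ if and only if some $\lambda$ has $c_U(\boldsymbol\mu,\lambda)\le b_U$ for all $U\le V$.

**Corollary 1 (Optimality of $\rho^{\text{CYC}}(0)$).** The following hold for every $\boldsymbol\mu\in\Theta$, whether or not listening is allowed.

1. The least regret constant of a uniformly good policy at $U=V$ is $L_V$, and $\rho^{\text{CYC}}(0)$ attains it.
2. If a uniformly good policy has $R_V(n)/\log n\to L_V$, then $\liminf R_U(n)/\log n\ge c_U(\boldsymbol\mu,0)$ for every $U\le V$. The policy $\rho^{\text{CYC}}(0)$ meets all these bounds.
3. No uniformly good policy attains both $L_V$ and $L_U$, for any $2\le U<V$.

*Proof.* Part 1 follows from (5) and Theorems 1 and 2.

In part 2, (5) forces $\lambda=0$ in Theorem 2, whatever sequence of horizons we start from.

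Part 3 follows from part 2, because

$$c_U(\boldsymbol\mu,0)\ge L_U+\sum_{i<U<j\le V}(\mu_i-\mu_U)N_{i,j}>L_U.\qquad∎$$

### E. The Price of an Unknown Number of Users

Let $J\subset(0,1)$ be a closed interval of positive length, and let $\Theta_J=\Theta\cap J^C$. Let $v_+$ and $v_-$ be the maximum and minimum of $x(1-x)$ on $J$. The ratio $\kappa=v_+/v_-$ tends to one as $J$ shrinks to a point of $(0,1)$. For a given policy, write $r_U(\boldsymbol\mu)=\limsup_nR_U(n)/\log n$.

**Theorem 3 (Worst-Case Ratios).** Let $1\le U<V$.

1. On $\Theta_J$, the policy $\rho^{\text{CYC}}(0)$ has $r_V\le VK_V$, and
$$r_U\le\kappa\,U K_U,\qquad r_U\le\kappa\,\frac{1+\sqrt U}2\,L_U.$$
2. Let $\rho$ be good for $U$ and for $V$, with $r_V\le AK_V$ on $\Theta_J$ for some finite $A$. Then
$$\sup_{\Theta_J}\frac{r_U}{K_U}\ge U,\qquad\sup_{\Theta_J}\frac{r_U}{L_U}\ge\frac{1+\sqrt U}2.$$

Part 2 involves only two possible populations, which may differ by a single user. It makes no assumption about how the first $U$ users divide the best channels among themselves.

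*Proof.* Put $\sigma=(1+\sqrt U)/2$. For real numbers $y_1,\dots,y_U$ with $y_U=1$,

$$\sum_jy_j\le\sigma\sum_jy_j^2.\tag{8}$$

Indeed, $y-\sigma y^2\le1/(4\sigma)$ for every $y$, and $(U-1)/(4\sigma)=\sigma-1$. Equality holds when $y_j=1/(2\sigma)$ for all $j<U$.

*Part 1.* We have $r_V=L_V\le VK_V$, because $D(\mu_i,\mu_j)\ge D(\mu_i,\mu_V)$ for $j\le V<i$.

The identity $D(p,q)=\int_q^p\frac{p-x}{x(1-x)}\,dx$ gives, for distinct $p,q\in J$,

$$\frac{2v_-}{(p-q)^2}\le\frac1{D(p,q)}\le\frac{2v_+}{(p-q)^2}.\tag{9}$$

Apply the upper estimate in (2), and extend the second sum to $j\le C$. Each pair of channels on opposite sides of the cut then appears once in each sum, and $\theta$ cancels. With $y_{i,j}=(\mu_U-\mu_i)/(\mu_j-\mu_i)\in(0,1]$, we obtain

$$r_U\le2v_+\sum_{j\le U<i}\frac1{\mu_j-\mu_i}=2v_+\sum_{i>U}\frac{\sum_{j\le U}y_{i,j}}{\mu_U-\mu_i}.$$

The lower estimate in (9) gives

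$$K_U\ge2v_-\sum_{i>U}\frac1{\mu_U-\mu_i},\qquad L_U\ge2v_-\sum_{i>U}\frac{\sum_{j\le U}y_{i,j}^2}{\mu_U-\mu_i}.$$

The two claims follow from $y_{i,j}\le1$ and from (8), respectively.

*Part 2.* Apply (7) to population $U$ with $\theta=\mu_{U+1}$, and to population $V$ with $\theta=\mu_V$. Dropping nonnegative terms,

$$R_U(n)\ge\sum_{i\le U<j\le V}(\mu_i-\mu_{U+1})\mathbb E[H_{i,j}],\qquad R_V(n)\ge\mu_V\sum_{i\le U<j\le V}\mathbb E[Y_{i,j}].$$

Since $H_{i,j}+Y_{i,j}=T_{i,j}$, Lemma 3 with $U'=V$ yields

$$r_U+\frac{\mu_1-\mu_{U+1}}{\mu_V}\,r_V\ \ge\ \sum_{i\le U}\frac{\mu_i-\mu_{U+1}}{D(\mu_i,\mu_{U+1})}.\tag{10}$$

Fix $p$ in the interior of $J$, and fix $z_1>\dots>z_C$ with $z_U=1$ and $z_{U+1}=0$. Take $\mu_i=p+\varepsilon z_i$, put $g=2p(1-p)/\varepsilon$, and let $\varepsilon\to0$.

By hypothesis $r_V\le AK_V=O(1/\varepsilon)$, so the second term of (10) stays bounded. Applying (9) on shrinking intervals around $p$ gives

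$$r_U\ge(1-o(1))\,g\sum_{j\le U}\frac1{z_j},\qquad K_U\sim g\sum_{i>U}\frac1{1-z_i},\qquad L_U\sim g\sum_{j\le U<i}\frac{1-z_i}{(z_j-z_i)^2}.$$

Next let $z_i\to-\infty$ for all $i>U+1$, and put $y_j=1/z_j$ for $j\le U$. The two suprema are then at least $\sum_jy_j$ and $\sum_jy_j/\sum_jy_j^2$, respectively.

For the first, let all $y_j$ with $j<U$ tend to $1$. For the second, let them tend to $1/(2\sigma)$ and use the equality case of (8). ∎

## IV. Numerical Results

The table evaluates the formulas on the example of [1], with $\boldsymbol\mu=[0.1,0.2,\dots,0.9]$ and $U=4$. The entries are asymptotic constants, not simulation results.

| Setting | Coefficient of $\log n$ |
|---|---|
| Centralized optimum $K_4$ | 11.1 |
| $\rho^{\text{CYC}}(0)$ with $V=4$, equal to $L_4$ | 19.3 |
| $\rho^{\text{CYC}}(0)$ with $V=5$ | 22.4 |
| $\rho^{\text{CYC}}(0)$ with $V=9$ (nothing known about $U$) | 26.5 |
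| Equal-sharing lower bound $4K_4$ of [9] | 44.4 |
| $\rho^{\text{PRE}}$ with the prescribed $\beta>400$ | more than 266 |

For the last row, each user senses each of the five worst channels at least $(\beta/9-o(1))\log n$ times in expectation, and we apply (7) with $\theta=\mu_4$.

## V. Conclusion

*Summary.* For ranked users who rely on sensing alone, the bound (1) is the exact optimum when all $V$ ranks are present. Among uniformly good policies that attain it, the exact optimum for fewer users is (2). The difference is the cost of making room for users who are absent. Unlike the bound for $\rho^{\text{PRE}}$, the constant (2) stays bounded as the gaps among the $U$ best channels close, provided the gap $\mu_U-\mu_{U+1}$ does not.

*Outlook.* The lower-order term in Theorem 1 depends on the smallest gap and on the number of cycles, and we have not optimized it. When listening is forbidden, we have determined only the end of the trade-off that is optimal at $U=V$. The rest of that trade-off remains open.

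## Appendix: Proof of Lemma 2

Fix user $j$. It decides whether to sense and record a channel before seeing the state. Its successive recorded samples of channel $i$ are therefore independent Bernoulli$(\mu_i)$ variables.

Let $G_k$ be the event that, for every channel $i$ and every $s\ge\sqrt k$, the mean of the first $s$ recorded samples is within $s^{-1/4}$ of $\mu_i$. By Hoeffding's inequality,

$$\mathbb P[G_k^c]\le2C\sum_{s\ge\sqrt k}e^{-2\sqrt s},$$

which decays faster than any power of $k$. It suffices to treat large $k$.

**Stages 1 and 2 on $G_k$.** Consider an epoch $h$ with $\sqrt k\le h\le k$. After its survey, every channel has at least $h$ recorded samples, so all estimates are within $h^{-1/4}$ of the truth. The estimated ranks are then correct and $\hat{\boldsymbol\mu}\in\Theta$.

The weights $M$ are locally Lipschitz in $\boldsymbol\mu$. By Lemma 1, so are the $w_\gamma$. Hence in epoch $h$

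$$m_\gamma=2h(1+h^{-1/8})\,w_\gamma(\boldsymbol\mu)+O(h^{3/4}).\tag{11}$$

Taking $h=k$ shows that Stages 1 and 2 of epoch $k$ contain $O(k^{3/4})$ departures.

**Stage 3 on $G_k$.** Let $i\ne j$. By (11) and part 1 of Lemma 1, the number of samples of channel $i$ recorded in epoch $h$ is at least

$$2h(1+h^{-1/8})N_{i,j}-O(h^{3/4})\ \ge\ 2h\big(1+\tfrac12k^{-1/8}\big)N_{i,j}.$$

Since $\sum_{\sqrt k\le h\le k}2h\ge k^2-\sqrt k$, at the time of the test

$$s_i\ge(k^2-\sqrt k)\big(1+\tfrac12k^{-1/8}\big)N_{i,j}.$$

In each such epoch the user also records at least $h^2-O(h)$ samples of channel $j$, so $s_j\ge k^3/4$. By Pinsker's inequality, $I_j$ has length $O(k^{-1/2})$. Every $x\in I_j$ is therefore within $2k^{-1/4}$ of $\mu_j$.

For such $x$ we have $D(\bar X_i,x)=D(\mu_i,\mu_j)+O(k^{-1/4})$. Thus

$$s_iD(\bar X_i,x)\ge k^2\big(1+\tfrac12k^{-1/8}-O(k^{-1/4})\big)>k^2+k.$$

So $I_j$ is disjoint from every other $I_i$. The test passes with $a=j$, and Stage 3 contains no departure.

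**Outside $G_k$.** Apart from its last $\lceil e^{k^2}\rceil$ slots, epoch $k$ has $O(k^3)$ slots. These contribute $O(k^3)\,\mathbb P[G_k^c]=O(1)$ to the expected number of departures. In the last $\lceil e^{k^2}\rceil$ slots, the user can be on a wrong channel in two ways.

* *The test passes with $a\ne j$.* Each $I_i$ is an interval containing $\bar X_i$. When the test passes, exactly $j-1$ of these intervals lie above $I_a$, and the others lie below it. So $a\ne j$ implies that $\mu_i\notin I_i$ for some $i$. Each $s_i$ takes one of $O(k^3)$ values. By (4) and a union bound, this case has probability $O(k^3e^{-k^2-k})$.
* *The test fails and the fresh samples give a wrong order.* By Hoeffding's inequality, this case has probability at most $2Ce^{-k^3\Delta_{\min}^2/2}$, where $\Delta_{\min}$ is the smallest gap between two availabilities.

Both probabilities, multiplied by $\lceil e^{k^2}\rceil$, are $O(1)$. The expected number of departures in epoch $k$ is therefore $O(k^{3/4})$. ∎
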